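# On Firing Diversity and the Exact Capacity of Sparsely Activated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsely activated network has $s$ hidden ReLU units, of which at most $k$ fire on any input. Awasthi, Dikkala, Kamath and Meka conjectured that its Rademacher complexity on $m$ samples is $O(\sqrt{sk/m})$ under natural norm constraints. The best known upper bound exceeds this by a factor $\log^{3/2}(2m)$. In this paper, we treat sparsity as diversity of the firing patterns and show that the worst-case complexity is of exact order $\min\{k,\sqrt{sk\log(es/k)/m}\}$. Thus no logarithm of the sample size is needed, but the conjecture is false. The matching lower bound holds even when sparsity is required on the whole Boolean cube, and the conjecture also fails on the whole Euclidean ball. We deduce the minimax rate of agnostic regression with absolute loss for these networks.

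## 1 Introduction

In trained neural networks, an input often activates only a small fraction of the hidden units, and different inputs activate different units [1]. Awasthi, Dikkala, Kamath and Meka [2] proposed a model of this phenomenon and asked how much it reduces the amount of data needed for learning.

Formally, let $\mathcal X\subset\mathbb R^n$ be a set of inputs of Euclidean norm at most $R$, and consider the networks
$$h(x)=\sum_{j=1}^s u_j\phi_j(x),\qquad \phi_j(x)=(\langle w_j,x\rangle-b_j)_+,\tag{1}$$
with $\|u\|_\infty\max_j\|w_j\|\le W$ and $\|u\|_\infty\max_j|b_j|\le B$. The class $\mathcal H^{W,B}_{s,k}(\mathcal X)$ consists of those with at most $k$ nonzero features at every $x\in\mathcal X$.

Without sparsity, the Rademacher complexity is $O((WR+B)s/\sqrt m)$. The bound proved in [2] replaces $s$ by $\sqrt{snk}$, up to a logarithm. Conjecture 20 of [2] asserts the bound $(WR+B)\sqrt{sk/m}$. Li, Sha, Jiang, Gao and Han [3] recently obtained
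$$C\,WR\min\Big\{k,\sqrt{sk/m}\,\log^{3/2}(2m)\Big\}+kB/\sqrt m,$$
together with a lower bound of the same form without the logarithm. They left the conjecture itself open.

Our framing follows the analysis of feature diversity by Laakom, Raitoharju, Iosifidis and Gabbouj [4]. They impose diversity on the activations of a layer, measure the output weights in $\ell_\infty$, and use the identity
$$\Big\|\sum_{j=1}^s a_j\Big\|^2=s\sum_{j=1}^s\|a_j\|^2-\frac12\sum_{i\ne j}\|a_i-a_j\|^2\tag{2}$$
to turn pairwise separation into a bound on a sum. In their results, diversity controls the range of the model, while the complexity term keeps a factor linear in the width. To express sparsity in similar terms, we adapt their definition to the firing pattern $a_j(x)=\mathbf 1[\phi_j(x)>0]$.

**Definition 1 ($\vartheta$-diversity of firing).** A network (1) is $\vartheta$-diverse on a sample $S=(x_1,\dots,x_m)$ if
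$$\sum_{x\in S}\frac12\sum_{i\ne j}\big(a_i(x)-a_j(x)\big)^2\ \ge\ \vartheta^2\sum_{x\in S}\sum_j a_j(x)^2 .$$

Let $\kappa(x)$ be the number of units that fire on $x$. By (2), the condition says that $\sum_x\kappa(x)^2\le(s-\vartheta^2)\sum_x\kappa(x)$. A $k$-sparse network therefore satisfies it with $\vartheta^2=s-k$. In the other direction, the Cauchy–Schwarz inequality shows that every $\vartheta$-diverse network obeys
$$\sum_{x\in S}\kappa(x)\le(s-\vartheta^2)\,m.\tag{3}$$
Our lower bounds involve a similar property of the weight vectors: if they are pairwise separated, their sum is too small for many units to fire together anywhere in the domain.

Activation sparsity has also been used in predictor-dependent bounds for deep networks [5]. A logarithm of the inverse fraction of relevant points, similar to ours, appears in the tight margin bound for halfspaces [6]. Our upper bound combines PAC-Bayesian chaining [7], the perceptron potential [8], and an adaptive form of chaining on ellipsoids [9]. We take the summation of activation counts over units and the clipping of biases from [3].

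Unions of $N$ halfspaces are known to shatter on the order of $N\log N$ points when neither a margin nor disjointness is required [10, 11]. We need both. We obtain the margin from a function-field analogue of the point-line incidences of Goh and Hatami [12] and, on the ball, from the rank-one test studied in [13, 14]. We obtain disjointness from the nibble method [15, 16]. The passage from shattering to statistical lower bounds follows [3].

The contributions are the following:

- We prove a contraction inequality that adapts to the number of points on which a unit fires. It replaces the factor $\log^{3/2}(2m)$ of [3] by $\sqrt{\log(es/k)}$.
- We prove a matching lower bound for all $s,k,m$, using networks that are sparse on the whole cube. This disproves the conjecture of [2], even up to a constant factor.
- We show that the conjecture fails on the whole ball, and we determine the minimax excess absolute loss on the cube.

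## 2 PAC-learning of Sparse Networks With $\vartheta$-diversity

Throughout, $C,c>0$ denote absolute constants, $W,R>0$, $B\ge0$, and logarithms are natural. For $1\le k\le s$, put
$$\Psi(s,k,m)=\min\Big\{k,\sqrt{\frac{sk\log(es/k)}{m}}\Big\}.$$

**Definition 2 [17].** The empirical Rademacher complexity of a class $\mathcal H$ on $S$ is
$$\hat{\mathcal R}_S(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i),$$
where the $\sigma_i$ are independent uniform signs. Its expectation over an i.i.d. sample is $\mathcal R_m(\mathcal H)$.

**Lemma 1 [17].** Consider a loss with values in $[0,M]$ that is $K$-Lipschitz in the prediction. The supremum over $\mathcal H$ of the true loss minus the empirical loss has expectation at most $2K\mathcal R_m(\mathcal H)$. With probability at least $1-\delta$, it is at most $2K\mathcal R_m(\mathcal H)+M\sqrt{\log(1/\delta)/(2m)}$.

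Section 2.1 bounds the complexity from above on any domain. Sections 2.2 and 2.3 bound it from below on the cube and on the ball. The proofs are given in the supplementary material.

### 2.1 Arbitrary Domains

We begin with one unit. Fix $x_1,\dots,x_m$ in the unit ball, $p\in(0,1]$ and an integer $J\ge1$. Put $\ell=\log(e/p)$ and $\varepsilon_j=2^{-j}$.

A *code* sends random messages about a vector $w$, with $\|w\|\le1$, in rounds $j=1,\dots,J$. Each message has a law that depends on $w$ and the earlier messages. It also has a *reference law* that depends only on the earlier messages. Its cost is the Kullback–Leibler divergence of the first law from the second. If $c_j$ is the expected total cost of round $j$, the *rate* of the code at $w$ is $\sum_j\varepsilon_j^2c_j$.

The first code locates the points on which the unit fires. The second refines the values on the points located so far. Neither bound grows with $J$.

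**Lemma 2.** There is a code whose first $j$ rounds determine a vector $\bar w_j$ such that, for every $w$, the rate is at most $8\ell$ and
$$\mathbb E\sum_{j=1}^J\sum_{i=1}^m\Big(\frac{|\langle w-\bar w_j,x_i\rangle|}{\varepsilon_j}-1\Big)_+^2\le11pm.$$

**Lemma 3.** Let $I_1\subset\dots\subset I_J\subset[m]$. There is a code whose round $j$ is defined using only $I_1,\dots,I_j$ and determines a vector $\hat w_j$ such that, for every $w$, the rate is at most $1+2|I_J|/(pm)$ and
$$\mathbb E\sum_{j=1}^J\varepsilon_j^{-2}\sum_{i\in I_j}\langle w-\hat w_j,x_i\rangle^2\le4pm+2|I_J|.$$

Together, the two codes give the localized contraction inequality.

**Lemma 4.** Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Let $f(w)=(\psi(\langle w,x_i\rangle))_{i\le m}$, and let $t(w)$ be its number of nonzero coordinates. Then
$$\mathbb E_\sigma\sup_{\|w\|\le1}\Big[\langle\sigma,f(w)\rangle-C\sqrt{\frac{\ell}{pm}}\;t(w)\Big]\le C\sqrt{pm\ell}.$$

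The penalty is linear in $t(w)$, so it can be summed over the units using (3).

**Theorem 1.** Let $S$ consist of $m$ points of norm at most $R$, and let $k=s-\vartheta^2\in[1,s]$. The class $\mathcal H$ of networks (1) that are $\vartheta$-diverse on $S$ satisfies
$$\hat{\mathcal R}_S(\mathcal H)\le C\,WR\,\Psi(s,k,m)+\frac{kB}{\sqrt m}.$$
In particular, this holds for $\mathcal H^{W,B}_{s,k}(\mathcal X)$ and every $S\in\mathcal X^m$.

The second term in the minimum defining $\Psi$ matters only when $m\ge s/k$. Up to the constant, Theorem 1 is therefore at least as strong as the bound of [3] for all parameters.

### 2.2 The Boolean Cube

For the lower bound, each unit will fire on one line of a point-line system. We first need many ways of choosing disjoint lines.

**Lemma 5.** Let $\mathcal L$ be a family of $r$-element subsets of $V$, called lines. Assume that two lines share at most one point, that each point lies on at most $\Delta$ lines, and that
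$$r\ge5,\qquad\Delta\ge2^{8r},\qquad|V|\le e^{\sqrt\Delta/2}.$$
Suppose that some pairs of lines are declared bad, with each line in at most $\Delta/200$ bad pairs. Call a set of pairwise disjoint lines with no bad pair a *packing*.

(a) The largest packing inside a uniformly random subset of $V$ has expected size at least $|\mathcal L|/(400\Delta)$.

(b) Suppose that $V_0\subset V$ meets every line in $r_0\ge1$ points and that $r_0|\mathcal L|\ge\Delta|V_0|/2$. Then the unions of packings shatter a subset of $V_0$ of size at least $c|V_0|$.

We say that a class *shatters a set at height $\gamma$* if every function from the set to $\{0,\gamma\}$ is the restriction of a member of the class. Let $Q_n=\{\pm n^{-1/2}\}^n$.

**Lemma 6.** For every $N\ge1$, there is an $n$ such that $\mathcal H^{1,1/2}_{N,1}(Q_n)$ shatters at least $cN\log(eN)$ points at height $2^{-18}$.

Thus each unit can store a logarithmic number of labels at constant height, although no two units ever fire together.

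**Theorem 2.** For all integers $1\le k\le s$, there are a dimension $n$ and a distribution on the cube $\mathcal X=RQ_n$ such that, for all $m$ and all $B\ge WR/2$,
$$\mathcal R_m\big(\mathcal H^{W,B}_{s,k}(\mathcal X)\big)\ge c\Big(WR\,\Psi(s,k,m)+\frac{kB}{\sqrt m}\Big).$$
For every $B\ge0$, the same bound holds with $\mathcal X$ a face of a cube.

Theorems 1 and 2 determine the worst-case complexity for all $s,k,m,W,B,R$. For $B=WR$ and $m\ge(s/k)\log(es/k)$, it exceeds the conjectured bound by a factor of order $\sqrt{\log(es/k)}$.

### 2.3 The Euclidean Ball

Sparsity on the whole unit ball $\mathbb B_n$ is a stronger requirement. Here identity (2) certifies it directly.

**Lemma 7.** For every $N\ge1$, there is an $n$ such that $\mathcal H^{1,1/2}_{N,3}(\mathbb B_n)$ shatters at least $cN\log(eN)/\log\log(16N)$ points at height $1/32$.

**Theorem 3.** For all integers $3\le k\le s$, there are a dimension $n$ and a distribution on $R\mathbb B_n$ such that, for all $m$ and all $B\ge WR/2$,
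$$\mathcal R_m\big(\mathcal H^{W,B}_{s,k}(R\mathbb B_n)\big)\ge c\,WR\min\Big\{k,\sqrt{\frac{sk\log(es/k)}{m\log\log(16s/k)}}\Big\}.$$

Some condition on $B$ is necessary, since on the ball the complexity without biases is $O(kWR/\sqrt m)$ [3].

### 2.4 General Discussion

The conjectured order is correct in the worst case, uniformly in $m$, exactly when $s/k$ stays bounded. In general, diversity of firing multiplies the dense rate $WRs/\sqrt m$ by a factor of order $\sqrt{p\log(e/p)}$ for large $m$, where $p=1-\vartheta^2/s$. The upper bound uses only the average condition (3), while the lower bound satisfies sparsity at every vertex of the cube. These two requirements therefore have the same worst-case statistical effect.

Our results concern the worst case over the input dimension, and the constants are not optimized. On the ball, a factor $\sqrt{\log\log(16s/k)}$ remains between Theorems 1 and 3, and we do not decide the cases $k=1,2$.

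## 3 Simple Learning Algorithm

Consider regression with the loss $|h(x)-y|$ and labels $|y|\le2kWR$. The excess loss of a predictor is its true loss minus the smallest true loss in the class. Minimizing the empirical loss over the class is statistically optimal.

**Theorem 4.** Let $WR/2\le B\le WR$. On every domain and for every distribution, empirical minimization over $\mathcal H^{W,B}_{s,k}(\mathcal X)$ has expected excess loss at most $C\,WR\,\Psi(s,k,m)$. On the cube of Theorem 2, every learner has expected excess loss at least $c\,WR\,\Psi(s,k,m)$ for some distribution, even if it is randomized and its output lies outside the class.

For $\epsilon\le ckWR$, the number of samples needed for expected excess loss $\epsilon$ is therefore $\Theta(W^2R^2sk\log(es/k)/\epsilon^2)$. We make no claim about running time.

## 4 Conclusion

We studied activation sparsity as a diversity condition on firing patterns and determined the worst-case Rademacher complexity of sparsely activated networks up to absolute constants. The answer contains the factor $\sqrt{\log(es/k)}$ and no logarithm of the sample size, which settles the conjecture of [2] in the negative. Future directions include the exact order on the ball and networks with several sparse layers.

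# Supplementary Material

## 5 Proofs

For $0<\alpha\le\beta$, the formula for the divergence between Gaussians gives
$$\mathrm{KL}\big(\mathcal N(\mu,\alpha^2I_d)\,\|\,\mathcal N(0,\beta^2I_d)\big)\le d\log\frac\beta\alpha+\frac{\|\mu\|^2}{2\beta^2}.\tag{4}$$
Summing geometric series and using $\log y\le\sqrt y$, we also have, for $\lambda\ge0$,
$$\sum_{j:\,\varepsilon_j^2\le\lambda}\varepsilon_j^2\le\frac43\lambda,\qquad\sum_{j:\,\varepsilon_j^2\le\lambda}\varepsilon_j^2\log\frac{\lambda}{\varepsilon_j^2}\le2\lambda,\qquad\sum_{j:\,\varepsilon_j^2\ge\lambda}\frac{\lambda}{\varepsilon_j^2}\le\frac43.\tag{5}$$

### 5.1 Proof of Lemma 2

Work in an orthonormal eigenbasis of $\Sigma=\frac1m\sum_ix_ix_i^\top$. Its eigenvalues satisfy $\sum_a\lambda_a\le1$. Let $P_j^{\rm hi}$, $P_j^{\rm mid}$ and $P_j^{\rm lo}$ project onto the coordinates with, respectively,
$$\lambda_a>\varepsilon_j^2,\qquad p\varepsilon_j^2<\lambda_a\le\varepsilon_j^2,\qquad\lambda_a\le p\varepsilon_j^2.$$
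Round $j$ treats these three ranges separately.

*High range.* For each coordinate $a$ in this range, send a sample of $\mathcal N(w_a,p\varepsilon_j^4/\lambda_a)$, with reference law $\mathcal N(0,\lambda_a)$. By (4), the cost is at most
$$\log(\lambda_a/\varepsilon_j^2)+\ell/2+w_a^2/(2\lambda_a).$$
By (5), these messages contribute at most $2+\frac23\ell+\frac23$ to the rate. They form a vector $P_j^{\rm hi}w+\eta_j$, whose noise satisfies
$$\mathbb E\sum_j\varepsilon_j^{-2}\sum_i\langle\eta_j,x_i\rangle^2=pm\sum_a\sum_{j:\,\varepsilon_j^2<\lambda_a}\varepsilon_j^2\le\tfrac43pm.\tag{6}$$

*Low range.* Send nothing. By (5),
$$\sum_j\varepsilon_j^{-2}\sum_i\langle P_j^{\rm lo}w,x_i\rangle^2=m\sum_aw_a^2\sum_{j:\,\lambda_a\le p\varepsilon_j^2}\frac{\lambda_a}{\varepsilon_j^2}\le\tfrac43pm.\tag{7}$$

*Middle range.* Put $y_i=P_j^{\rm mid}x_i$ and $\tau_j=\sum_i\|y_i\|^2$. Each eigenvalue belongs to at most $1+\log_4(1/p)\le\ell$ middle ranges, so $\sum_j\tau_j\le\ell m$. Nothing is sent if $\tau_j=0$.

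Maintain a vector $z$, initially zero and carried from one round to the next. For the current $z$, let
$$g_i=\langle w-z,y_i\rangle\,\mathbf 1\big[|\langle w-z,y_i\rangle|>\varepsilon_j\big].$$
If
$$\sum_ig_i^2\le(p/\ell)\,\varepsilon_j^2\tau_j,\tag{8}$$
send "stop" and end the round. Otherwise, draw $i$ with probability proportional to $g_i^2$, send $(i,\operatorname{sign}g_i)$, add $\varepsilon_j\operatorname{sign}(g_i)\,y_i/\|y_i\|$ to $z$, and repeat. The reference law gives probability $1/2$ to "stop" and probability $\|y_i\|^2/(4\tau_j)$ to each of $(i,\pm1)$.

For an update, put $\rho=|g_i|/(\varepsilon_j\|y_i\|)>1$. The update decreases $\|w-z\|^2$ by $\varepsilon_j^2(2\rho-1)\ge\varepsilon_j^2\rho$. Hence the number of updates is bounded, and the sum of $\varepsilon_j^2\rho$ over all updates in all rounds is at most 1. Since (8) fails at an update, its log-likelihood ratio is at most
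$$\log(4\rho^2\ell/p)\le2\rho+2\ell\le4\ell\rho.$$
Thus the updates contribute at most $4\ell$ to the rate. The stops contribute at most $\frac13\log2$, and the total rate is at most $8\ell$.

Finally, set $\bar w_j=P_j^{\rm hi}w+\eta_j+P_j^{\rm mid}z$, with $z$ taken at the end of round $j$. This vector is determined by the messages, and
$$\big(|\langle w-\bar w_j,x_i\rangle|-\varepsilon_j\big)_+\le|\langle\eta_j,x_i\rangle|+|\langle P_j^{\rm lo}w,x_i\rangle|+|g_i|.$$
Squaring and using (6), (7) and (8) gives the bound $3(\frac43+\frac43+1)pm=11pm$. ∎

### 5.2 Proof of Lemma 3

Let $\Sigma_j=\frac1{pm}\sum_{i\in I_j}x_ix_i^\top$ and $\|v\|_j^2=v^\top\Sigma_jv$. These matrices increase with $j$, and $\tau:=\operatorname{tr}\Sigma_J\le|I_J|/(pm)$.

Put $\Pi_0=0$. Let $P_j$ be the spectral projection of $(I-\Pi_{j-1})\Sigma_j(I-\Pi_{j-1})$ for the eigenvalues greater than $\varepsilon_j^2$, and let $\Pi_j=\Pi_{j-1}+P_j$. Put $P_{J+1}=I-\Pi_J$. The projections $P_j$ are mutually orthogonal, and
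$$\sum_{a\le J}\varepsilon_a^2\operatorname{rank}P_a\le\sum_{a\le J}\operatorname{tr}(P_a\Sigma_J)\le\tau,\qquad\|v\|_a\le\varepsilon_a\|v\|\ \text{ whenever }\Pi_av=0.\tag{9}$$

In round $j$, for every $a\le j$, send $P_aw+(\varepsilon_j^2/\varepsilon_a)P_aG$, where $G$ is a fresh standard Gaussian vector. The reference law is that of $\varepsilon_aP_aG$. Let $\hat w_j$ be the sum of these $j$ messages.

By (4), such a message costs at most
$$\operatorname{rank}(P_a)\log(\varepsilon_a^2/\varepsilon_j^2)+\|P_aw\|^2/(2\varepsilon_a^2).$$
By (5) and (9), the rate is at most $2\tau+1$.

The error $w-\hat w_j$ is $(I-\Pi_j)w$ plus centered noise. The contribution of the noise to $\sum_j\varepsilon_j^{-2}\mathbb E\|w-\hat w_j\|_j^2$ is
$$\sum_j\sum_{a\le j}\frac{\varepsilon_j^2}{\varepsilon_a^2}\operatorname{tr}(P_a\Sigma_j)\le\tfrac43\tau.$$
For the other part, monotonicity of $\Sigma_j$ and (9) give
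$$\varepsilon_j^{-1}\|(I-\Pi_j)w\|_j\le\varepsilon_j^{-1}\sum_{a=j}^J\|P_{a+1}w\|_a\le\sum_{a=j}^J2^{j-a}\|P_{a+1}w\|.$$
By Young's convolution inequality, the squares of the right-hand sides sum to at most $4\|w\|^2\le4$. Multiplying by $pm$ proves the lemma. ∎

### 5.3 Proof of Lemma 4

Fix $w$, and write $f=f(w)$ and $t=t(w)$. In round $j$, first run round $j$ of the code of Lemma 2 and form
$$I_j=\{i:\ |\psi(\langle\bar w_a,x_i\rangle)|>2\varepsilon_a\text{ for some }a\le j\}.$$
Then run round $j$ of the code of Lemma 3. The first code ignores the messages of the second, so Lemma 3 applies conditionally on all messages of the first. Define
$$f^0=0,\qquad f^j_i=\mathbf 1[i\in I_j]\,\psi(\langle\hat w_j,x_i\rangle).$$

*Rate and error.* Put $\zeta_{ij}=(|\langle w-\bar w_j,x_i\rangle|/\varepsilon_j-1)_+$. If $i\in I_J$ and $f_i=0$, then $\zeta_{ij}>1$ for some $j$. Hence $\mathbb E|I_J|\le t+11pm$, and the combined code has rate at most $C(\ell+t/(pm))$.

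If $i\notin I_j$, then $|f_i|\le(3+\zeta_{ij})\varepsilon_j$. So either $|f_i|\le4\varepsilon_j$ or $|f_i|\le4\zeta_{ij}\varepsilon_j$. Using (5) in the first case and Lemma 2 in the second, we get
$$\mathbb E\sum_j\varepsilon_j^{-2}\sum_{i\notin I_j}f_i^2\le22t+176pm.$$
Lemma 3 controls the coordinates in $I_j$, and $\|f\|^2\le t$. Therefore
$$D:=\sum_{j=0}^J\varepsilon_j^{-2}\,\mathbb E\|f-f^j\|^2\le C(t+pm).$$

*Chaining.* Let $K_j$ be the divergence of the law of the first $j$ rounds from their law when every message is drawn from its reference law. By the chain rule, $K_j=c_1+\dots+c_j$. Thus $\sum_j\varepsilon_j^2K_j$ is at most $4/3$ times the rate.

Put $\theta=\sqrt{\ell/(pm)}$, $\theta_j=\theta\varepsilon_j^{-2}$ and $\delta_j=f^j-f^{j-1}$. The vector $\delta_j$ is a function of the first $j$ rounds of messages. Hence
$$Z_j(\sigma)=\mathbb E_{\rm ref}\exp\big(\theta_j\langle\sigma,\delta_j\rangle-\theta_j^2\|\delta_j\|^2/2\big)$$
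does not depend on $w$. Since $\cosh y\le e^{y^2/2}$, we have $\mathbb E_\sigma Z_j\le1$, and so $\mathbb E_\sigma\log Z_j\le0$.

The Donsker–Varadhan inequality states that $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. For every $\sigma$ and $w$, it gives
$$\mathbb E\langle\sigma,\delta_j\rangle\le\frac{K_j+\log Z_j(\sigma)}{\theta_j}+\frac{\theta_j}2\mathbb E\|\delta_j\|^2,$$
where the expectations are over the messages. We have $\sum_j\varepsilon_j^{-2}\mathbb E\|\delta_j\|^2\le10D$ and $\mathbb E\langle\sigma,f-f^J\rangle\le\varepsilon_J\sqrt{mD}\le Cm2^{-J}$. Summing over $j$ yields
$$\langle\sigma,f\rangle\le\frac C\theta\Big(\ell+\frac t{pm}\Big)+C\theta(t+pm)+Cm2^{-J}+\sum_j\frac{\log Z_j(\sigma)}{\theta_j}.$$
Now $\ell/\theta=\theta pm=\sqrt{pm\ell}$ and $1/(\theta pm)\le\theta$. Move the terms containing $t$ to the left, take the supremum over $w$, average over $\sigma$, and let $J\to\infty$. ∎

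### 5.4 Proof of Theorem 1

By (3), the total number of firings on $S$ is at most $km$. Absorb $|u_j|$ into $w_j$ and $b_j$, so that the output weights are signs, $\|w_j\|\le W$ and $|b_j|\le B$. As in [3], clip each bias to $[-WR,WR]$. Neither step creates a firing.

Clipping changes the output of a unit only if $b_j<-WR$, and then by a constant of size at most $B$. Such a unit fires on all of $S$, so there are at most $k$ of them. Thus $h=h_0+b$ on $S$, where $h_0$ is the clipped network and $|b|\le kB$. The constants $b$ contribute at most $kB/\sqrt m$ to the complexity.

The vectors $\tilde x=(x/R,-1)/\sqrt2$ and $\tilde w_j=(w_j/W,b_j/(WR))/\sqrt2$ lie in the unit ball, and
$$h_0(x)=2WR\sum_j\pm\langle\tilde w_j,\tilde x\rangle_+.$$
In particular, $\frac1m\sum_i|h_0(x_i)|\le2kWR$, which gives the first term of the minimum.

For the second term, apply Lemma 4 with $\psi(y)=y_+$ and $p=k/s$. Let $\Gamma(\sigma)$ be the supremum in that lemma. It is nonnegative, because $w=0$ is allowed. Since $\sum_jt(\tilde w_j)\le km$,
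$$\sum_i\sigma_ih_0(x_i)\le2WR\Big(C\sqrt{\frac{\ell}{pm}}\,km+s\,\Gamma(\sigma)+s\,\Gamma(-\sigma)\Big).$$
The right-hand side does not depend on $h$, and its expectation is at most $C\,WR\sqrt{skm\log(es/k)}$. Divide by $m$. ∎

### 5.5 Proof of Lemma 5

We use Theorem 1.1 of [18] in the following form. If $d$ indicators are functions of independent variables, and each variable influences at most $r$ of them, then their sum exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/(rd))$.

**(a)** For $0\le j\le r$, put
$$\rho=1-\frac1{2r},\qquad D_j=2^{2-r}\Delta\,\rho^{(r-1)j}\Big(1+\frac1r\Big)^j,\qquad p_j=\frac1{2rD_j},\qquad\pi_j=2^{-r}\rho^{rj}p_j.$$
Since $\rho^r\ge1/2$, we have
$$D_j\ge4^{-r}\Delta\ge4r^2,\qquad\frac1{16er\Delta}\le\pi_j\le\frac1{8r\Delta}.\tag{10}$$

*The process.* Let $U_0$ be the random subset. Given $U_j$, let $\mathcal L_j$ be the set of lines inside it. Call $U_j$ good if every point $v$ lies on $d_v\le D_j$ lines of $\mathcal L_j$. For $j=0,\dots,r-1$, stop if $U_j$ is not good, and otherwise proceed as follows, using independent coins.

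1. Mark each line of $\mathcal L_j$ with probability $p_j$. Select the marked lines that meet no other marked line.
2. Discard each $v\in U_j$ with probability $1-\rho(1-p_j)^{-d_v}$. This is nonnegative because $d_vp_j\le1/(2r)$.
3. Let $U_{j+1}$ consist of the points of $U_j$ that are neither discarded nor on a marked line.

The selected lines are pairwise disjoint.

Let $U_j$ be good, and let $A\subset U_j$ have at most $2r$ points. The probability that $A\subset U_{j+1}$ is $\rho^{|A|}(1-p_j)^{-y}$, where $y$ is $\sum_{v\in A}d_v$ minus the number of lines of $\mathcal L_j$ meeting $A$. Two points lie on at most one line, so $0\le y\le\binom{|A|}2\le2r^2$. By (10),
$$\rho^{|A|}\le\Pr[A\subset U_{j+1}\mid U_j]\le\rho^{|A|}\Big(1+\frac1{2r}\Big).\tag{11}$$

*The process rarely stops.* Condition on a good $U_j$ and on $v\in U_{j+1}$. This fixes the coins of $v$ and of the lines through $v$, and leaves the other coins independent. The lines through $v$ are disjoint outside $v$, so each remaining coin influences the survival of at most $r$ of them.

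By (11), the new degree of $v$ has mean at most $D_j\rho^{r-1}(1+\frac1{2r})\le D_{j+1}-D_j/(4r)$. It therefore exceeds $D_{j+1}$ with probability at most
$$\exp(-D_j/(8r^3))\le\exp(-16^{-r}\Delta)\le e^{-\sqrt\Delta}.$$
Given $v\in U_0$, its degree in $\mathcal L_0$ is binomial with at most $\Delta$ trials and success probability $2^{1-r}$. Hoeffding's inequality gives the same bound for exceeding $D_0$. So each step produces a set that is not good with probability at most $\eta=|V|e^{-\sqrt\Delta}\le4^{-r}/(2r)$.

*Many lines are selected.* Let $n_j=\mathbb E\big[|\mathcal L_j|\,\mathbf 1[U_0,\dots,U_j\text{ are good}]\big]$. Then $n_0\ge(2^{-r}-\eta)|\mathcal L|$, and (11) gives $n_{j+1}\ge\rho^rn_j-\eta|\mathcal L|$. For $j<r$, it follows that
$$n_j\ge(2^{-r}\rho^{rj}-r\eta)|\mathcal L|\ge\tfrac12\,2^{-r}\rho^{rj}|\mathcal L|.$$
A marked line is selected with probability at least $1-rD_jp_j=1/2$. Hence the expected number of selected lines is at least
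$$\frac{|\mathcal L|}4\sum_{j<r}\pi_j\ge\frac{|\mathcal L|}{200\Delta}.$$

*Few bad pairs are selected.* Fix disjoint lines $L,L'$ and rounds $i\le j$. For $L$ to be marked in round $i$ and $L'$ in round $j$, both must lie in $U_0$ and survive until round $i$, and $L'$ must then survive until round $j$. In round $i$, the mark of $L$ is independent of the mark and the survival of $L'$. By (11), this event has probability at most $(1+\frac1{2r})^r\pi_i\pi_j\le2\pi_i\pi_j$.

The case $i>j$ is symmetric. Summing over $i$ and $j$, both lines are selected with probability at most $\Delta^{-2}$. There are at most $|\mathcal L|\Delta/400$ bad pairs. Deleting one line from each selected bad pair leaves a packing of expected size at least $|\mathcal L|/(400\Delta)$.

**(b)** Let $M=|V_0|$, and let $\mathcal Z$ be the family of traces on $V_0$ of unions of packings. Apply (a) to the set $\{v:\sigma_v=1\}$. Together with Massart's finite class lemma [17], this gives
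$$\frac M{800}\le\mathbb E\max_{Z\in\mathcal Z}\sum_{v\in Z}\sigma_v\le\sqrt{2M\log|\mathcal Z|}.$$
So $\mathcal Z$ has VC dimension $d\ge1$. By Sauer's lemma [17], $\log|\mathcal Z|\le d\log(eM/d)\le2\sqrt{dM}$. Hence $d\ge cM$. ∎

### 5.6 Proof of Lemma 6

One unit shatters one point, so after adjusting $c$ we may assume that $N$ exceeds a large absolute constant. Let $q=256$.

*Algebraic input.* For each $g=16^i$ with $i\ge1$, the Garcia–Stichtenoth tower [19] contains a function field with constant field $\mathbb F_q$, genus $g'\le g$, and at least $15g$ rational places. Fix a rational place $P_\infty$ and a set $T$ of $12g$ other rational places. Let $\mathcal P_j$ be the space of functions with no pole outside $P_\infty$ and pole order at most $j$ there. We use the following standard facts [20, Chapter 1]:

- A nonzero element of $\mathcal P_j$ has at most $j$ zeros, and pole orders add under multiplication.
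- $\mathcal P_0=\mathbb F_q$, and $\dim\mathcal P_{j+1}-\dim\mathcal P_j\in\{0,1\}$.
- $\dim\mathcal P_j=j+1-g'$ for $j\ge2g'-1$.

*Parameters.* Let $r=q^\nu$ be the largest power of $q$ not exceeding $\frac1{100}\log_2N$. Choose $g=16^i$, $i\ge1$, with $\nu\le g\le16\nu$, so that $g=O(\log\log N)$. Choose $\mu\le2g$ with $\dim\mathcal P_\mu=\nu$, and put
$$\Lambda=\mathcal P_\mu,\qquad\mathcal A=\mathcal P_{2g},\qquad\mathcal B=\mathcal P_{\mu+2g}.$$
Then $|\Lambda|=r$, $q^{g+1}\le|\mathcal A|\le q^{2g+1}$ and $|\mathcal B|\le|\mathcal A|^4$. The space $\mathcal A$ contains a function of pole order exactly $2g$.

Let $d$ be the largest integer with $|\mathcal B|^d\le N$. Then $d\ge c\log N/\log\log N$. Choose $Y\subset\mathcal B$ of size $\lfloor N/|\mathcal B|^d\rfloor$, so that $N'=|\mathcal B|^d|Y|$ lies in $[N/2,N]$.

*Points and lines.* Let $V=\Lambda\times(\mathcal B^d\times Y)$. The lines are
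$$L_{a,b}=\{(t,ta+b):t\in\Lambda\},\qquad a\in\mathcal A^d\times\{0\},\quad b\in\mathcal B^d\times Y.$$
If two lines share points with $t\ne t'$, then $(t-t')(a-a')=0$, so $a=a'$ and $b=b'$. Every point lies on exactly $\Delta=|\mathcal A|^d$ lines, and $\Delta^8\ge|\mathcal B|^{2d}>N$. Hence $\Delta\ge2^{8r}$ and, for large $N$, $|V|=rN'\le e^{\sqrt\Delta/2}$.

*Bad pairs.* For two lines $L_{a,b}$ and $L_{a',b'}$, put $v=a'-a$ and $z=b-b'$. Say that they *meet at* $P\in T$ if $z(P)=c_Pv(P)$ for some $c_P\in\mathbb F_q$. Declare the pair bad if the lines are disjoint but meet at more than $6g$ places.

For a bad pair, $v\neq0$. Otherwise each coordinate of $z$ would have more than $4g$ zeros, and the lines would coincide.

We claim that the coordinates of $v$ do not span $\mathcal A$. Suppose that they do. Choose $\beta\in\mathbb F_q^{d+1}$ with $\beta\cdot v=1$, and put $t=\beta\cdot z\in\mathcal B$. Then $t(P)=c_P$ wherever the lines meet. Each coordinate of $z-tv$ lies in $\mathcal P_{6g}$ and has more than $6g$ zeros, so $z=tv$. Next choose $\beta'$ such that $\beta'\cdot v$ has pole order exactly $2g$. Since $t\,(\beta'\cdot v)=\beta'\cdot z\in\mathcal B$, we get $t\in\Lambda$. But then $ta+b=ta'+b'$, which contradicts disjointness.

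The space $\mathcal A$ has at most $|\mathcal A|$ hyperplanes, so at most $|\mathcal A|q^{-d}\Delta$ vectors $v$ fail to span it. Given $v$, the places where the lines meet and the scalars $c_P$ determine $z$. This leaves at most $(q+1)^{12g}$ choices of $z$. Each line is therefore in at most $q^{16g-d}\Delta$ bad pairs, which is at most $\Delta/200$ for large $N$.

We have $r|\mathcal L|=\Delta|V|$, so Lemma 5(b) applies with $V_0=V$. The unions of packings shatter at least $crN'\ge c'N\log(eN)$ points. Every packing has at most $|V|/r\le N$ lines.

*Embedding in the cube.* Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Index the $n$ coordinates by $(P,\alpha,\beta)\in T\times\mathbb F_q\times\mathbb F_q^{d+1}$. To a point $(t,y)$ and a line $L=L_{a,b}$, assign the vectors
$$x_{t,y}=n^{-1/2}\chi\big(\alpha t(P)+\beta\cdot y(P)\big),\qquad w_L=n^{-1/2}\,\mathbf 1[\alpha=\beta\cdot a(P)]\,\chi\big(\beta\cdot b(P)\big).$$
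Then $x_{t,y}\in Q_n$, a fraction $1/q$ of the coordinates of $w_L$ are nonzero, and $\|w_L\|\le1$. Averaging over $\alpha$ and $\beta$ in characteristic two gives
$$\langle w_L,x_{t,y}\rangle=\frac1q\Pr_{P\in T}\big[y(P)=(ta+b)(P)\big].$$
This equals $1/q$ when $(t,y)\in L$. Otherwise it is at most $1/(3q)$, since a nonzero element of $\mathcal B$ has at most $4g$ zeros.

Put $b_0=\frac1q-\frac1{4q^2}$, and associate with each packing the network $\sum_L(\langle w_L,x\rangle-b_0)_+$. It takes the value $1/(4q^2)=2^{-18}$ on the points covered by the packing and the value zero on the other points of $V$.

*Sparsity on the whole cube.* Two lines $L,L'$ of a packing fail to meet at no fewer than half of the places in $T$. Fix such a place $P$. Both weights are nonzero exactly when $\alpha=\beta\cdot a(P)$ and $\beta\cdot v(P)=0$, which holds for at least a fraction $q^{-2}$ of the pairs $(\alpha,\beta)$.

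Since $z(P)$ is not a multiple of $v(P)$, the form $\beta\mapsto\beta\cdot z(P)$ is nonzero on $v(P)^\perp$. The two weights therefore have opposite signs on half of these pairs. In total, they have opposite signs on at least a fraction $1/(4q^2)$ of the coordinates. For every $x\in Q_n$,
$$\langle w_L+w_{L'},x\rangle\le n^{-1/2}\|w_L+w_{L'}\|_1\le\frac2q-\frac2{4q^2}=2b_0.$$
So the two units cannot both fire. ∎

### 5.7 Proof of Theorem 2

Suppose that a class shatters $d$ points at height $\gamma$, and sample uniformly from these points. Let $Z_x$ be the sum of the signs $\sigma_i$ attached to the copies of $x$ in the sample, and put $\lambda=m/d$. Then $Z_x$ is symmetric, $\mathbb EZ_x^2=\lambda$ and $\mathbb EZ_x^4\le\lambda+3\lambda^2$. Hölder's inequality gives
$$\mathbb E|Z_x|\ge\frac{(\mathbb EZ_x^2)^{3/2}}{(\mathbb EZ_x^4)^{1/2}}\ge\tfrac12\min\{\lambda,\sqrt\lambda\}.$$
Consequently,
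$$\mathcal R_m\ge\frac\gamma m\sum_x\mathbb E(Z_x)_+\ge\frac\gamma4\min\{1,\sqrt{d/m}\}.\tag{12}$$

Apply Lemma 6 with $N=\lfloor s/k\rfloor$. Scale the inputs by $R$, the weights by $W$ and the biases by $WR$. Repeat each unit $k$ times and pad with zero units. Then $\mathcal H^{W,B}_{s,k}(RQ_n)$ shatters $d$ points at height $\gamma$, where
$$d\ge c\,\frac sk\log\frac{es}k,\qquad\gamma=2^{-18}kWR.\tag{13}$$
By (12), its complexity is at least $c\,WR\,\Psi(s,k,m)$.

The class also contains the constants $\pm kB$, so its complexity is at least $\frac{kB}m\mathbb E|\sum_i\sigma_i|\ge kB/\sqrt{3m}$. Averaging the two bounds proves the first claim.

For arbitrary $B$, first replace each input $x$ of Lemma 6 by $(x,n^{-1/2}\mathbf 1)/\sqrt2$. These vectors form a face of $Q_{2n}$. Replace each unit with parameters $(w,b)$ by the bias-free unit with weight $(w,-bn^{-1/2}\mathbf 1)/\sqrt2$, whose norm is at most 1. This halves every preactivation, and the rest of the argument is unchanged. ∎

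### 5.8 Proof of Lemma 7

Again we may assume that $N$ is large. Let $\nu$ be the largest integer with $\nu2^{\nu+4}\le\log_2N$, and let $d$ be the largest integer with $2^{\nu(d-1)}\le N$. Then
$$d>2^{\nu+4},\qquad2^\nu\ge c\log N/\log\log N.$$
Choose $Y\subset\mathbb F_2^\nu$ of size $\lfloor N2^{-\nu(d-1)}\rfloor$. Let $V_0$ be the set of $\nu\times(d+1)$ matrices over $\mathbb F_2$ whose last column lies in $Y$. Then $|V_0|=2^\nu N'$ with $N'\in[N/2,N]$.

*Points and lines.* A direction is a nonzero $v\in\mathbb F_2^{d+1}$ with last coordinate zero. The line through $M\in V_0$ in direction $v$ is $L=\{M+\lambda v^\top:\lambda\in\mathbb F_2^\nu\}$. Add to this line the $2^\nu-1$ auxiliary points
$$\big(v,\ \lambda,\ L+\{\lambda z^\top:z\in\mathbb F_2^{d+1}\}\big),\qquad\lambda\in\mathbb F_2^\nu\setminus\{0\}.$$

Lines with different directions share at most one matrix and no auxiliary point. Distinct lines with the same direction $v$, through $M$ and $M'$, share no matrix. They share the auxiliary point labelled $\lambda$ exactly when $M-M'$ maps $v^\perp$ onto $\{0,\lambda\}$. So two lines share at most one point.

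Each matrix lies on $2^d-1$ lines, and each auxiliary point lies on at most $2^d$ lines. There are at most $2^{\nu+1}2^dN\le2^{3d^2}$ points in all. Lemma 5(b) therefore applies with $r=2^{\nu+1}-1$, $r_0=2^\nu$, $\Delta=2^d$ and no bad pairs. The unions of packings shatter at least $c2^\nu N$ matrices, and each packing has at most $N$ lines.

*Embedding in the ball.* Index the $n$ coordinates by $(\alpha,\beta)\in\mathbb F_2^\nu\times\mathbb F_2^{d+1}$, and put
$$x_M=n^{-1/2}(-1)^{\alpha^\top M\beta},\qquad w_L=n^{-1/2}\,\mathbf 1[v^\top\beta=0]\,(-1)^{\alpha^\top M\beta}.$$
The second vector does not depend on the choice of $M\in L$, and $\|w_L\|^2=1/2$. For a line $L'$ through $M'$ in direction $v'$, averaging over $\alpha$ gives
$$\langle w_L,x_{M'}\rangle=\Pr_\beta\big[v^\top\beta=0,\ (M-M')\beta=0\big],$$
$$\langle w_L,w_{L'}\rangle=\Pr_\beta\big[v^\top\beta=v'^\top\beta=0,\ (M-M')\beta=0\big].$$
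The first quantity equals $1/2$ if $M'\in L$, and is at most $1/4$ otherwise. Hence the network $\sum_L(\langle w_L,x\rangle-\frac{15}{32})_+$ of a packing equals $1/32$ on the covered matrices and zero on the others.

*Sparsity on the whole ball.* Let $L,L'$ be distinct lines of a packing. If $v\ne v'$, then $M-M'$ is nonzero on $\{v,v'\}^\perp$, because the lines share no matrix. If $v=v'$, then $M-M'$ has rank at least two on $v^\perp$, because they share no auxiliary point.

In both cases $\langle w_L,w_{L'}\rangle\le1/8$, so $\|w_L-w_{L'}\|^2\ge3/4$. For any four lines of the packing, identity (2) gives
$$\Big\|\sum_Lw_L\Big\|^2\le4\cdot2-6\cdot\frac34=\frac72<\Big(4\cdot\frac{15}{32}\Big)^2.$$
Thus no point of the unit ball makes four units fire. ∎

### 5.9 Proof of Theorem 3

Apply Lemma 7 with $N=\lfloor s/k\rfloor$, rescale as in Section 5.7, and repeat each unit $\lfloor k/3\rfloor\ge k/5$ times. The resulting networks have at most $s$ units and are $k$-sparse on $R\mathbb B_n$. They shatter the rescaled points at a height of at least $kWR/160$. The claim follows from (12). ∎

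### 5.10 Proof of Theorem 4

The expected excess loss of an empirical minimizer is at most the expected supremum in Lemma 1, and hence at most $2\mathcal R_m$. The upper bound follows from Theorem 1, since $kB/\sqrt m\le WR\,\Psi(s,k,m)$.

For the lower bound, take the $d$ points and the height $\gamma$ of (13), and put $\delta=\frac14\min\{1,\sqrt{d/m}\}$. Given $\omega\in\{\pm1\}^d$, draw $x$ uniformly from these points. Let $y=\gamma$ with probability $(1+\delta\omega_x)/2$, and let $y=0$ otherwise. The optimal predictor is $h_\omega(x)=\gamma\mathbf 1[\omega_x=1]$, which the class realizes.

Clipping a prediction $\hat h(x)$ to $[0,\gamma]$ does not increase its loss. After clipping, its excess loss at $x$ equals $\delta|\hat h(x)-h_\omega(x)|$.

If two sign vectors differ only at $x$, the corresponding laws of the sample have divergence
$$\frac md\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3m\delta^2}d\le\frac3{16}.$$
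By Pinsker's inequality, their total variation distance is less than $1/2$. The average of $\mathbb E|\hat h(x)-h_\omega(x)|$ over these two vectors is therefore at least $\gamma/4$. Averaging over $x$ and $\omega$ shows that some $\omega$ gives expected excess loss at least $\delta\gamma/4\ge c\,WR\,\Psi(s,k,m)$. ∎
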